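\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,enumitem,amsthm,amssymb,mathtools,natbib,bbm}

\theoremstyle{definition}
\newtheorem{observation}{Observation}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\indic}[1]{\mathbbm{1}(#1)}

\title{Inverse probability of censoring weighted regression in small strata: exact weights and sharp limits to identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kaplan--Meier censoring weights computed within strata can give inconsistent regression estimates if the strata stay small. This paper studies what is achievable when the regression model is correct and censoring is independent within strata, with an unknown distribution in each stratum. The probability of event-free follow-up to the time of interest is assumed to be at least $r>0$.

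If censoring before that time is confined to $L$ known time points, modified weights give an exactly unbiased estimating equation. Under regularity conditions, strata of size $L+1$ then suffice for root-$n$ inference. This size is also necessary for the survival outcome with covariates that are constant within strata.

If censoring is unrestricted, no fixed stratum size $m$ suffices. Two survival probabilities, each common to all strata, can produce the same distribution of the data. The supremum of their ratio is exactly $\{(1+\rho^{m+1})/(1-\rho^{m+1})\}^2$, where $\rho=(1-\sqrt r)/(1+\sqrt r)$. For known $r$, a generalized jackknife attains the corresponding minimax error on the log scale as the number of strata grows.
\end{abstract}

\section{Introduction}

Regression of a risk or a restricted mean on covariates has to account for outcomes that are hidden by right censoring. Inverse probability of censoring weights can be applied to each individual's contribution to an estimating equation \citep{Robins1992}, to the outcome alone \citep{Scheike2008}, or through jackknife pseudo-observations \citep{Andersen2003}. When censoring differs between centers, families or covariate patterns, the weights are commonly computed within strata.

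Extending work by \citet{Blanche2023}, \citet{Overgaard2024} compares these three approaches for a fixed stratification and finds that none has uniformly the smallest asymptotic variance. The simulations of that paper expose a conflict. Fine strata reduce the bias caused by covariate-dependent censoring, but all three approaches perform poorly in the setting with two observations per stratum. It is left open whether some other method could work with strata this small, given enough of them.

This is an incidental parameter problem in the sense of \citet{Neyman1948}. For odds ratios, the Mantel--Haenszel estimator solves it and works for both small and large strata \citep{Breslow1981}. For panel data, \citet{Chamberlain2010} and \citet{Bonhomme2012} relate identification to the existence of moment conditions that are free of the stratum effects. That viewpoint is used here. Nonresponse at a single occasion in small clusters is treated by \citet{Skinner2011}. Polynomial approximation is used by \citet{Lee2021} to bound treatment effects from small groups, and Chebyshev polynomials are used by \citet{Davezies2021} to bound average effects in panel logit models.

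For censored data, the finite-sample bias of Kaplan--Meier integrals is well studied \citep{Stute1994}, and cluster effects on both failure and censoring have been handled by frailty models \citep{Huang2002}. Without such a model, strata of size one lead to the nonidentifiability of \citet{Tsiatis1975} and the bounds of \citet{Peterson1976}. How much replication within strata repairs this, under a regression model for a single time point, does not appear to have been determined.

In this paper, the answer is shown to depend on the number of times at which censoring can occur. With $L$ known times, individual weighting can be made exactly unbiased, and it is informative from strata of size $L+1$. For a survival probability this size cannot be lowered, and no outcome computed within a stratum is unbiased at any size. In this sense individual weighting is the winner among the three approaches. With unrestricted censoring, a survival probability is not identified at any fixed stratum size, even if it is known to be the same in all strata. The worst-case ambiguity is found exactly. The extremal pattern of failure and censoring is the pulse sequence that \citet{Uhrig2007} introduced in quantum control.

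The setting and main results are in section~\ref{sec:main}. Section~\ref{sec:example} works through the case of pairs, and section~\ref{sec:discussion} is a discussion. The proofs are in the appendix.

\section{Regression analysis in small strata}\label{sec:main}

Consider $N$ independent strata of sizes $m_1,\dots,m_N$, and let $n=\sum_z m_z$. A subject has an event time $T>0$, an event type $D$, covariates $X$ and a censoring time $C>0$. The observed data are $(T\wedge C, D\indic{T\le C},X)$. For a fixed $t>0$, the outcome $Y$ is a bounded function of $(T\wedge t,D\indic{T\le t})$, so it is observed when $C\ge T\wedge t$. The model $\E(Y\mid X)=\mu(\beta_0;X)$ is assumed to hold in every stratum. The survival functions of $T$ and $C$ in stratum $z$ are denoted $S_z$ and $G_z$. The index $z$ is dropped when a single stratum is considered.

\begin{assumption}\label{ass:ind}
Within each stratum, the subjects are independent and identically distributed, and $C$ is independent of $(T,D,X)$.
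\end{assumption}

\begin{assumption}\label{ass:pos}
For a constant $r\in(0,1)$, every stratum has $S_z(t)G_z(t-)\ge r$.
\end{assumption}

No other relation between the strata is imposed. The true weight is $W=\indic{C\ge T\wedge t}/G_z(T\wedge t-)$. Its within-stratum Kaplan--Meier version, with events preceding censoring at ties, is denoted $\hat W$.

The first results use a further assumption. It holds, for instance, when subjects leave only at scheduled visits or enter in a few waves before a common closing date.

\begin{assumption}\label{ass:fin}
Censoring before $t$ can occur only at $L\ge1$ known times $0<s_1<\dots<s_L<t$, which may depend on the stratum.
\end{assumption}

A new weight for subject $i$ is defined by setting aside one other subject at each censoring time. Let $H_0$ consist of the other subjects in the stratum. For $j=1,\dots,L$, let $K_j=\{l\in H_{j-1}:T_l>s_j\}$ and apply one of two rules.
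\begin{enumerate}[label=Rule \arabic*.,leftmargin=*]
\item If $T_i>s_j$, first remove a uniformly chosen member of $K_j$, and then remove those censored at $s_j$. Call the remaining set $H_j$, and put $w_j=\indic{C_i>s_j}\,|K_j|/(|H_j|+1)$.
\item If $T_i\le s_j$, first remove the members of $K_j$ censored at $s_j$, and then remove a uniformly chosen one of the rest. Call the remaining set $H_j$, and put $w_j=1$.
\end{enumerate}
If a factor is zero, or if a member has to be chosen from an empty set, stop and put $\tilde W_i=0$. Otherwise put $\tilde W_i=w_1\cdots w_L$. Only observed data are used, because every subject examined at step $j$ has either failed under observation or has $C\ge s_j$. The estimating equation is
\begin{equation}\label{eq:U}
U_n(\beta):=\sum_{z=1}^N u_z(\beta)=0,\qquad
u_z(\beta)=\sum_{i\in z}A(\beta;X_i)\tilde W_i\{Y_i-\mu(\beta;X_i)\},
\end{equation}
where $A$ is a bounded function of the same dimension as $\beta$.

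\begin{theorem}\label{thm:weights}
Under Assumptions~\ref{ass:ind}--\ref{ass:fin}, in each stratum $z$,
\[
\E(\tilde W_i\mid T_i,D_i,X_i)=\bar w_z
\]
for a constant $\bar w_z\in[0,1]$. Consequently $\E u_z(\beta_0)=0$. If $m_z\ge L+1$, then $\bar w_z\ge r^L$.
\end{theorem}

The weights do not have mean one. It is enough that their mean is the same for every outcome, since they multiply the whole residual.

For the asymptotics, $L$, $r$ and the regression model are fixed, while the strata and their distributions may change with $n$. The \emph{regularity conditions} are as follows. The functions $A$ and $\mu$ are twice continuously differentiable near $\beta_0$. They and these derivatives are bounded there, uniformly in $X$. Finally, the matrix
\[
J_n=\frac1n\sum_z m_z\bar w_z\,\E_z\Big(A(\beta_0;X)\frac{\partial\mu(\beta_0;X)}{\partial\beta\T}\Big)
\]
has a bounded inverse, where $\E_z$ is expectation in stratum $z$.

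\begin{theorem}\label{thm:asymp}
Under Assumptions~\ref{ass:ind}--\ref{ass:fin} and the regularity conditions, equation~\eqref{eq:U} has, with probability tending to one as $n\to\infty$, a solution with
\[
\hat\beta-\beta_0=J_n^{-1}U_n(\beta_0)/n+O_{\P}(n^{-1})=O_{\P}(n^{-1/2}).
\]
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\max_z m_z/n\to0$ and that $V_n=\Var U_n(\beta_0)/n$ has a bounded inverse. Put $\hat J=-n^{-1}\partial U_n(\hat\beta)/\partial\beta\T$ and $\hat V=n^{-1}\sum_z u_z(\hat\beta)u_z(\hat\beta)\T$. Then $\sqrt n\,\hat V^{-1/2}\hat J(\hat\beta-\beta_0)$ is asymptotically standard normal.
\item Suppose that $N=o(\sqrt n)$. Then the equation with the Kaplan--Meier weights $\hat W_i$ has, with probability tending to one, a solution within $o_{\P}(n^{-1/2})$ of $\hat\beta$.
\end{enumerate}
\end{theorem}

\begin{observation}
Two remarks concern the use of these results.
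\begin{enumerate}[label=(\alph*)]
\item In generalized linear models the terms of $J_n$ are nonnegative definite. The condition on $J_n$ then holds whenever, without censoring, the strata of size at least $L+1$ would carry information of order $n$.
\item The weights may be averaged over the random removals. Both theorems continue to hold, since averaging preserves the means and the moment bounds used in the proofs.
\end{enumerate}
\end{observation}

The remaining results concern all estimators. They are stated for $Y=\indic{T>t}$ in the model with only an intercept. A \emph{population} $\Pi$ is a distribution over pairs $(S,G)$ that satisfy Assumption~\ref{ass:pos}. A stratum is generated by drawing a pair from $\Pi$ and then drawing $m$ subjects as in Assumption~\ref{ass:ind}. The parameter is $\theta(\Pi)=\int S(t)\,\d\Pi$. A population is \emph{homogeneous} if $S(t)$ is constant under $\Pi$, which means that the regression model is correct. Two populations are \emph{equivalent} if they give the same distribution of the observed stratum. No number of strata can distinguish equivalent populations.

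Under Assumption~\ref{ass:fin}, a subject falls in one of $2L+2$ cells: failure in one of the $L+1$ intervals $(0,s_1],\dots,(s_L,t]$, censoring at one of the $s_j$, or event-free follow-up to $t$. The \emph{cell model} is the submodel in which the $s_j$ and the distribution of the data within each cell are fixed. Its cell probabilities are the successive differences of
\begin{equation}\label{eq:cells}
1>a_1>b_1>\dots>a_L>b_L>\omega,
\end{equation}
together with $\omega$ itself. Here $a_j=S(s_j)G(s_j-)$, $b_j=S(s_j)G(s_j)$ and $\omega=S(t)G(t-)$. Let $\mathcal O$ be the open set of vectors $p=(a,b,\omega)$ that satisfy \eqref{eq:cells} and $\omega>r$. Every $p\in\mathcal O$ arises from a pair $(S,G)$, with $G(s_j)/G(s_j-)=b_j/a_j$, and
\begin{equation}\label{eq:S}
S(t)=\omega\prod_{j=1}^L\frac{a_j}{b_j}.
\end{equation}
A population in the cell model is called \emph{rich} if it has compact support in $\mathcal O$ and no nonzero polynomial in $p$ of degree at most $m$ vanishes on that support.

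\begin{theorem}\label{thm:threshold}
Consider the cell model, and let $\theta_0\in(r,1)$.
\begin{enumerate}[label=(\alph*)]
\item Let $m\le L$. There are rich homogeneous populations with parameter $\theta_0$ and finite support. Every homogeneous population with compact support in $\mathcal O$ under which $(a,b)$ has a density is also rich.

For each rich homogeneous population with parameter $\theta_0$, and every $\theta$ sufficiently close to $\theta_0$, there is an equivalent homogeneous population with parameter $\theta$. It has finite support if the original population does.
\item Let $m=L+1$. Suppose a symmetric function of the $m$ cell labels has mean zero whenever $S(t)=\theta_0$. Then it is a constant multiple of $\sum_i\tilde W_i(Y_i-\theta_0)$, averaged over the removals.
\item For no $m$ does a statistic computed from one stratum have mean $S(t)$ for all $p\in\mathcal O$.
\end{enumerate}
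\end{theorem}

\begin{observation}
The theorem has the following consequences and limits.
\begin{enumerate}[label=(\alph*)]
\item Suppose the covariates are constant within strata and take finitely many values, and $\mu$ is continuous in $\beta$ with $r<\mu(\beta_0;X)<1$. Applying part~(a) at each covariate value gives a data distribution that is compatible with every $\beta$ near $\beta_0$. The size $L+1$ is thus the exact threshold.
\item In the intercept model, outcome weighting and pseudo-observations both average a stratum statistic. By part~(c), no correction made within strata renders them consistent throughout the model.
\item Contrasts within strata can be easier. Since $\P(T>t,C\ge t\mid X)=G_z(t-)\mu(\beta_0;X)$, censoring cancels from a ratio of survival probabilities within one stratum. The negative results concern levels and comparisons between strata.
\end{enumerate}
\end{observation}

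Assumption~\ref{ass:fin} is now dropped. Put
\[
\rho=\frac{1-\sqrt r}{1+\sqrt r},\qquad
\kappa=\kappa_m(r)=\frac{1+\rho^{m+1}}{1-\rho^{m+1}},\qquad
\epsilon=\frac{2\rho^{m+1}}{1+\rho^{2m+2}}.
\]
Let $\mathcal T_{m+1}$ be the Chebyshev polynomial of the first kind of degree $m+1$. Define a polynomial $\ell$ and coefficients $c_0,\dots,c_m$ by
\begin{equation}\label{eq:ell}
\ell(u)=\frac{1-\epsilon\,\mathcal T_{m+1}\big(\frac{1+r-2u}{1-r}\big)}{\sqrt{1-\epsilon^2}},\qquad
r\,\frac{\ell(u)-\ell(r)}{u-r}=\sum_{k=0}^m c_k(1-u)^k.
\end{equation}
Let $\bar S_k$ be the average of the Kaplan--Meier estimates of $S(t)$ over all subsets of $k$ subjects in the stratum. Each curve is held constant after its last observation, and $\bar S_0=1$. The statistic
\[
\hat\theta=\sum_{k=0}^m c_k\bar S_k
\]
is a generalized jackknife in the spirit of \citet{Schucany1971}.

\begin{theorem}\label{thm:exact}
Let $m\ge1$ and $r\in(0,1)$.
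\begin{enumerate}[label=(\alph*)]
\item Under Assumptions~\ref{ass:ind} and~\ref{ass:pos}, $\kappa^{-1}S(t)\le\E\hat\theta\le\kappa S(t)$ in every stratum.
\item Let $\gamma\in(0,1)$ and $\eta=\min(\gamma,1-\gamma)$. There are two equivalent homogeneous populations with parameters arbitrarily close to $r^\gamma\kappa^{2\eta}$ and $r^\gamma\kappa^{-2\eta}$. They can be chosen with finite support, and such that $T$ and $C$ have bounded hazard functions on $[0,t]$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:minimax}
Let $\mathcal P$ be either the class of all populations or the class of homogeneous populations. Then
\[
\sup\Big\{\frac{\theta(\Pi)}{\theta(\Pi')}:\Pi,\Pi'\in\mathcal P\text{ are equivalent}\Big\}=\kappa^2.
\]
For estimators $\tilde\theta>0$ based on $N$ independent strata of size $m$,
\[
\log\kappa\le\inf_{\tilde\theta}\sup_{\Pi\in\mathcal P}\E\big|\log\tilde\theta-\log\theta(\Pi)\big|\le\log\kappa+\frac{\sum_k|c_k|}{r\sqrt N}.
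\]
The upper bound holds for the average of $\hat\theta$ over strata, truncated to $[r,1]$.
\end{corollary}

\begin{proof}
Equivalent populations give the same value of $\E\hat\theta$, so part~(a) of the theorem bounds the ratio by $\kappa^2$. Part~(b) with $\gamma=1/2$ shows that this bound is sharp. The triangle inequality then gives the lower risk bound. For the upper bound, the logarithm composed with truncation is Lipschitz with constant $1/r$. The average has standard deviation at most $\sum_k|c_k|/\sqrt N$, and its truncated mean is within a factor $\kappa$ of $\theta(\Pi)\in[r,1]$.
\end{proof}

The two classes have the same constant. With unrestricted censoring, knowing that the regression model is correct therefore does not reduce the worst-case relative ambiguity at all. With fewer censoring times than subjects per stratum, the same knowledge removes the ambiguity.

\section{A theoretical example}\label{sec:example}

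Consider pairs, $m=2$, and a single censoring time $s$. The new weights are then zero or one. A complete case with $T_i>s$ is kept if the partner was at risk of censoring at $s$. A complete case with $T_i\le s$ is kept if the partner was still under observation after $s$. In either case, given $T_i$, the probability of being both complete and kept is $S(s)G(s)$.

As in one configuration of \citet{Overgaard2024}, let $T$ be uniform on $(0,2)$, let $t=1$, and let censoring occur at $s=0.8$ with probability $1/2$. Take $Y=\indic{T>1}$, so that $\theta=0.5$. The Kaplan--Meier weight has conditional mean $1$ when $T\le s$, and $0.5(1+0.3)=0.65$ when $T>s$. As the number of pairs grows, the limits of the estimates are as follows.
\begin{center}
\begin{tabular}{ll}
Individual weighting & $0.325/(0.4+0.6\cdot0.65)\approx0.411$\\
Outcome weighting & $0.5\cdot0.65=0.325$\\
Pseudo-observations & $2\cdot0.325-0.25=0.400$\\
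Equation~\eqref{eq:U} & $0.500$
\end{tabular}
\end{center}

Next, let censoring be unrestricted and let $r=1/4$. Then $\kappa=14/13$ and $\hat\theta=(9-96\bar S_1+256\bar S_2)/182$. To see where the constant comes from, let fractions $3/16$, $6/16$ and $3/16$ of the subjects leave during three successive periods. If the periods are of the types failure, censoring, failure, then $S(t)=13/28$. If the types are reversed, then $S(t)=7/13$. The ratio is $\kappa^2$, yet the time-ordered exit types of a pair have the same distribution in both cases. The proof shows that, at an arbitrarily small loss in the ratio, variation between strata can hide the information in the exit times as well.

\section{Discussion}\label{sec:discussion}

The large-stratum comparison of \citet{Overgaard2024} is a comparison of variances. In small strata the approaches differ in whether they can be made consistent. For a known finite set of censoring times, individual weighting can be repaired at the smallest stratum size that identification permits. By Theorem~\ref{thm:asymp}(b), the repair has no first-order cost when there are few strata. For unrestricted censoring and a survival probability, Corollary~\ref{cor:minimax} gives the error that must remain. It decreases geometrically with the stratum size. At $r=1/4$, the values of $\kappa-1$ for $m=2,4,8$ are about $7.7\%$, $0.83\%$ and $0.01\%$.

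Some limits should be noted. If the regression model is wrong, equation~\eqref{eq:U} targets a fit in which the strata are weighted by $\bar w_z$. The bound $r^L$ on $\bar w_z$ can be small, and no claim is made about efficiency for $m>L+1$ or about performance in moderate samples. The populations that approach the constant $\kappa^2$ have hazards that vary strongly between strata, and the proof gives no common bound on them. The exact constant under a prescribed hazard bound, and the constants for restricted means, are not determined here.

\appendix
\section{Technical results and proofs}

Four lemmas are given first, followed by the proofs of the theorems. The letter $c$ without a subscript denotes a constant that may change from line to line.

\begin{lemma}\label{lem:moments}
Under Assumptions~\ref{ass:ind}--\ref{ass:fin}, in a stratum of size $m$,
\[
\|\tilde W_i-\hat W_i\|_4\le c/m,\qquad\|\hat W_i-W_i\|_4\le c/\sqrt m,
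\]
where $\|\cdot\|_4$ is the $L^4$ norm and $c$ depends only on $r$ and $L$.
\end{lemma}

\begin{proof}
Let $n_j$ count the subjects with $T>s_j$ and $C\ge s_j$. Let $n_j'$ count those with $T>s_j$ and $C>s_j$. All three weights vanish for an incomplete case. For a complete case,
\[
\hat W_i=\prod_{j:s_j<T_i}\frac{n_j}{n_j'},\qquad W_i=\prod_{j:s_j<T_i}\frac{\E n_j}{\E n_j'}\le\frac1r.
\]
Since $n_{j+1}\le n_j'$ and $|K_{j+1}|\le|H_j|$, telescoping gives $\hat W_i,\tilde W_i\le m$. It may therefore be assumed that $rm\ge4(L+1)$.

Consider the event that at least $rm/2$ subjects have $T>t$ and $C\ge t$. Its complement has probability at most $e^{-rm/8}$ by the Chernoff bound, so the complement contributes at most $c/m$ to either norm. On the event, all $n_j$ and $n_j'$ lie in $[rm/2,m]$, and no choice is made from an empty set. For a complete case and $s_j<T_i$, the numbers $|K_j|$ and $|H_j|+1$ differ from $n_j$ and $n_j'$ by at most $L$. This proves the first bound. The second follows because the product is Lipschitz in the proportions $n_j/m,n_j'/m\in[r/2,1]$, and a centered binomial proportion has $L^4$ norm at most $c/\sqrt m$.
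\end{proof}

The next lemma describes the mean of the Kaplan--Meier estimate at all sample sizes through a single measure. The representation is suggested by the Markov--Krein correspondence, see \citet{Kerov1993}, but it is proved directly.

\begin{lemma}\label{lem:mixture}
Under Assumption~\ref{ass:ind}, let $\omega=S(t)G(t-)>0$. There is a probability measure $\nu$ on $[\omega,1]$ such that, for all sample sizes $k\ge0$,
\[
S(t)=\int\frac\omega u\,\nu(\d u),\qquad
\E\bar S_k=\int\Big\{\frac\omega u+\Big(1-\frac\omega u\Big)(1-u)^k\Big\}\nu(\d u).
\]
\end{lemma}

\begin{proof}
Suppose first that $T$ and $C$ take finitely many values in $[0,t]$. The possible exits then form a finite ordered list of failure cells and censoring cells, and induction on its length is used. For the empty list, $\omega=1$ and $\nu$ is the point mass at $1$.

Suppose the result holds for a list, and write $e_k=\E\bar S_k$. Place a new cell first, and let $g\in(0,1)$ be the probability of passing it. The new value of $\omega$ is $g\omega$.

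If the new cell is a censoring cell, then $S(t)$ is unchanged and the new mean is
\[
\sum_{j=0}^k\binom kj g^j(1-g)^{k-j}e_j=\int\Big\{\frac\omega u+\Big(1-\frac\omega u\Big)(1-gu)^k\Big\}\nu(\d u).
\]
The image of $\nu$ under $u\mapsto gu$ has the required properties.

If the new cell is a failure cell, then $S(t)$ is multiplied by $g$. For $k\ge1$, the new mean is
\[
\sum_{j=1}^k\binom kj g^j(1-g)^{k-j}\frac jk e_j
=\int g\Big\{\frac\omega u+\Big(1-\frac\omega u\Big)(1-u)(1-gu)^{k-1}\Big\}\nu(\d u).
\]
Move the fraction $w=g(1-u)/(1-gu)$ of the mass at $u$ to $gu$, and move the rest to $1$. Since $w\omega/u+(1-w)g\omega=g\omega/u$, the new measure satisfies both identities. The case $k=0$ is immediate.

In general, round $T$ and $C$ up to multiples of $t/2^h$. This preserves $S(t)$, and the values $\omega_h$ decrease to $\omega$. In any finite sample, the rounded and original Kaplan--Meier estimates agree for large $h$. By bounded convergence, any weak limit point of the measures $\nu_h$ has the required properties.
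\end{proof}

For $u\in[r,1]$, write $u=\frac{1+r}2+\frac{1-r}2\cos\varphi$ with $\varphi\in[0,\pi]$, and put
\[
\sigma(u)=(-1)^m\operatorname{sign}\sin\{(m+1)\varphi\}.
\]
This is the switching function of \citet{Uhrig2007}. The first claim of the next lemma is a probabilistic form of the universality theorem of \citet{Yang2008}, and the proof follows their Fourier argument.

\begin{lemma}\label{lem:switch}
Let $k\le m$, and let $U_{(1)}>\dots>U_{(k)}$ be an ordered sample from the uniform distribution on $[r,1]$. The vector $(\sigma(U_{(1)}),\dots,\sigma(U_{(k)}))$ has the same distribution as its negative. Moreover, $\int_r^1\sigma(u)u^{-1}\d u=2\log\kappa$.
\end{lemma}

\begin{proof}
For the first claim it suffices to show that every product of an odd number of distinct coordinates has mean zero. Regard $\sigma$ as an odd $2\pi$-periodic function of $\varphi$. Its Fourier frequencies are odd multiples of $m+1$. Define
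\[
\mathcal Af(\varphi)=\int_0^\varphi f(v)\sin v\,\d v,\qquad
\mathcal Bf(\varphi)=\int_0^\varphi f(v)\sigma(v)\sin v\,\d v.
\]
Up to a constant, the mean in question is the value at $\pi$ of a composition of $k$ such operators applied to the function $1$. An odd number of the operators are $\mathcal B$.

Let $\mathcal E_j$ consist of the continuous even $2\pi$-periodic functions whose frequencies are within $j$ of an even multiple of $m+1$. Let $\mathcal D_j$ consist of the continuous odd $2\pi$-periodic functions whose frequencies are within $j$ of an odd multiple of $m+1$. For $j<m$,
\[
\mathcal A\mathcal E_j\subset\mathcal E_{j+1},\quad
\mathcal B\mathcal D_j\subset\mathcal E_{j+1},\quad
\mathcal A\mathcal D_j\subset\mathcal D_{j+1},\quad
\mathcal B\mathcal E_j\subset\mathcal D_{j+1}.
\]
Indeed, multiplication by the sine shifts frequencies by one. In the first two cases the integrand is odd, so its integral is even and periodic, and only the frequency zero can be added. In the last two cases the integrand is even. It has no constant term because $j+1<m+1$, so its integral is odd and periodic. Since $1\in\mathcal E_0$, the composition belongs to $\mathcal D_k$ and therefore vanishes at $\pi$.

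For the second claim, the change of variable from $u$ to $\varphi$ turns $u^{-1}\d u$ into $\d\varphi$ times
\[
\frac{2\rho\sin\varphi}{1+2\rho\cos\varphi+\rho^2}=2\sum_{j\ge1}(-1)^{j-1}\rho^j\sin j\varphi.
\]
The integral of $\sigma\sin j\varphi$ over $[0,\pi]$ is $2(-1)^m/l$ if $j=l(m+1)$ with $l$ odd, and it is zero otherwise. The result is $4\sum_{l\text{ odd}}\rho^{l(m+1)}/l=2\log\kappa$.
\end{proof}

Fix $\gamma$ and $\eta$ as in Theorem~\ref{thm:exact}. Put $\alpha_\pm(u)=\gamma\mp\eta\sigma(u)\in[0,1]$ and
\[
\theta_\pm(r)=\exp\Big(-\int_r^1\frac{\alpha_\pm(u)}u\,\d u\Big)=r^\gamma\kappa^{\pm2\eta}.
\]
Consider $M$ successive positions in time, each holding a failure cell followed by a censoring cell. For a probability vector $q$ on these $2M$ cells, let a subject exit according to $(1-r)q$ and pass all the cells with probability $r$. Write $\vartheta(q)$ for the corresponding survival probability. If the failure cell at position $j$ has probability $f_j$, and $R_j\ge r$ is the total probability after that cell, then
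\begin{equation}\label{eq:logS}
-\log\vartheta(q)=\sum_j\log\frac{R_j+f_j}{R_j}=\sum_j\int_0^1\frac{f_j}{R_j+vf_j}\,\d v.
\end{equation}
Along the segment from $q$ to another probability vector $q'$, the derivative of this expression is at most $2/r+1/r^2$ in absolute value. Hence, whatever the value of $M$,
\begin{equation}\label{eq:lip}
\big|\log\vartheta((1-\tau)q+\tau q')-\log\vartheta(q)\big|\le3\tau/r^2,\qquad0\le\tau\le1.
\end{equation}

The next lemma passes from equality of the ordered exit types to exact equality of the full distributions. It uses the theorem of \citet{Ramsey1930}: given $m$, a number of colors and a size, there is an $M$ such that every coloring of the $m$-subsets of $\{1,\dots,M\}$ is constant on the $m$-subsets of some set of that size. Using this theorem to reduce to order-invariant procedures is an idea found in \citet{Moran1985}.

\begin{lemma}\label{lem:separation}
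For every $\xi\in(0,1)$, there are an $M$ and two finitely supported distributions $Q_+$ and $Q_-$ of $q$ such that
\[
\int q^{\otimes m}\,\d Q_+=\int q^{\otimes m}\,\d Q_-
\]
and $|\log\vartheta(q)-\log\theta_\pm(r)|\le\xi$ on the support of $Q_\pm$.
\end{lemma}

\begin{proof}
\emph{Two reference vectors.} Given $h$ positions, divide $[r,1]$ into $h$ equal intervals. Match the intervals in decreasing order with the positions in increasing order. Draw $U$ uniformly from $[r,1]$ and go to the matching position. Choose its failure cell with probability $\alpha_\pm(U)$, and otherwise choose its censoring cell. Call the resulting vector $q_\pm$. The value $\vartheta(q_\pm)$ does not depend on which positions are used. By \eqref{eq:logS}, it tends to $\theta_\pm(r)$ as $h\to\infty$.

\emph{Constants.} Put $\tau_0=\xi r^2/6$. By Lagrange interpolation there is a constant $B$ such that $|P(1)|\le B\max_{[0,\tau_0]}|P|$ for every polynomial $P$ of degree at most $m$. Choose $\delta>0$ and $h$ so that $|\log\vartheta(q_\pm)-\log\theta_\pm(r)|\le\xi/2$ and
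\begin{equation}\label{eq:choice}
B(2\delta+2m^2/h)<m!/(2m)^m.
\end{equation}
The number $M\ge h+m$ is chosen below and depends only on $m$, $\delta$ and $h$.

\emph{Separation.} Let $\mathcal K_\pm$ be the compact set of $q$ with $|\log\vartheta(q)-\log\theta_\pm(r)|\le\xi$. The claim is that the convex hulls of the two sets $\{q^{\otimes m}:q\in\mathcal K_\pm\}$ meet. Suppose they do not. By strict separation, there is a symmetric function $\psi$ of $m$ cells such that
\[
F(q)=\int\psi\,\d q^{\otimes m}
\]
is positive on $\mathcal K_+$ and negative on $\mathcal K_-$. Scale $\psi$ so that $\max|\psi|=1$. For cells $o_1,\dots,o_m$, the polarization identity reads
\[
\psi(o_1,\dots,o_m)=\frac1{m!}\sum_{\emptyset\ne I\subset\{1,\dots,m\}}(-1)^{m-|I|}|I|^mF(q_I),
\]
where $q_I$ is the empirical distribution of $(o_i)_{i\in I}$. Thus some probability vector $q^*$ has $|F(q^*)|\ge m!/(2m)^m$. For $0\le k\le m$, let $\psi_k$ be $\psi$ with $m-k$ arguments integrated against $q^*$. Then $|\psi_k|\le1$.

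\emph{Reduction to order.} Color each set of positions $j_1<\dots<j_m$ by the list of integers
\[
\big\lfloor\psi_k\big((j_1,e_1),\dots,(j_k,e_k)\big)/\delta\big\rfloor,
\]
taken over $k\le m$ and all choices of exit types $e_1,\dots,e_k$. The number of colors is bounded in terms of $m$ and $\delta$. Choose $M$ so that Ramsey's theorem gives a monochromatic set of $h+m$ positions, and place $q_\pm$ on its first $h$ positions.

Any $k$ of these $h$ positions are the first $k$ members of an $m$-subset of the monochromatic set. At distinct positions, $\psi_k$ is therefore within $\delta$ of a function of the time-ordered exit types alone, and this function can be taken to be bounded by one. Among $k$ draws from $q_\pm$, two share a position with probability at most $m^2/(2h)$. By Lemma~\ref{lem:switch}, the exit types ordered by $U$ have the same distribution for both signs. It follows that
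\begin{equation}\label{eq:close}
\Big|\int\psi_k\,\d q_+^{\otimes k}-\int\psi_k\,\d q_-^{\otimes k}\Big|\le2\delta+2m^2/h.
\end{equation}

\emph{Extrapolation.} Consider the polynomials
\[
P_\pm(\tau)=F\big((1-\tau)q_\pm+\tau q^*\big)=\sum_{k=0}^m\binom mk(1-\tau)^k\tau^{m-k}\int\psi_k\,\d q_\pm^{\otimes k}.
\]
By \eqref{eq:close}, they differ by at most $2\delta+2m^2/h$ on $[0,1]$. By \eqref{eq:lip}, the argument of $F$ belongs to $\mathcal K_\pm$ when $0\le\tau\le\tau_0$, so $P_+>0>P_-$ there. Hence $|P_+|\le2\delta+2m^2/h$ on $[0,\tau_0]$. Now \eqref{eq:choice} gives $|F(q^*)|=|P_+(1)|<m!/(2m)^m$, which is a contradiction.
\end{proof}

The proofs of the four theorems follow.

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Condition on $\mathcal F$, the values of $(T,D,X)$ for the whole stratum. Suppose step $j$ is reached, and put $g=G(s_j)/G(s_j-)$. The earlier steps have revealed about the censoring times in $K_j$ only that they are at least $s_j$. The same holds for $C_i$ if $T_i>s_j$. Given the earlier steps, the corresponding indicators $\indic{C>s_j}$ are therefore independent with mean $g$.

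If $K_j$ is empty, both rules stop. Otherwise, let $k=|K_j|$, and fix a proper subset $H$ of $K_j$ with $b$ elements. Under Rule~1, the conditional mean of $w_j\indic{H_j=H}$ is
\[
g\cdot\frac k{b+1}\cdot\frac{k-b}k\,g^b(1-g)^{k-1-b}.
\]
Under Rule~2, the uncensored set must consist of $H$ and one more subject, who must then be removed. The conditional mean is
\[
(k-b)\,g^{b+1}(1-g)^{k-1-b}\cdot\frac1{b+1}.
\]
These two expressions are equal. By induction on $j$, the quantity $\E(w_1\cdots w_j\indic{H_j=H}\mid\mathcal F)$ is thus the same as if Rule~2 had been used at every step. Consequently $\E(\tilde W_i\mid\mathcal F)$ is the conditional probability that Rule~2 can be applied $L$ times. This depends only on the other subjects, who are independent of subject $i$. The first claim follows, and the regression model gives $\E u_z(\beta_0)=0$.

If $L$ specified other subjects have $T>t$ and $C\ge t$, then Rule~2 can be applied $L$ times, because each step removes at most one of them. Hence $\bar w_z\ge r^L$ when $m_z\ge L+1$.
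\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asymp}]
Let $f_i$ be a bounded function of $(T_i,D_i,X_i)$. The variables $W_if_i$ are independent and bounded. Lemma~\ref{lem:moments} and Minkowski's inequality therefore give
\begin{equation}\label{eq:L4}
\Big\|\sum_{i\in z}\big(\tilde W_if_i-\E\tilde W_if_i\big)\Big\|_4\le c\sqrt{m_z}.
\end{equation}
By Theorem~\ref{thm:weights} and independence of the strata, $U_n(\beta_0)=O_{\P}(\sqrt n)$ and $n^{-1}\partial U_n(\beta_0)/\partial\beta\T=-J_n+O_{\P}(n^{-1/2})$. Near $\beta_0$, the second derivatives of $U_n/n$ are bounded by $cn^{-1}\sum_i\tilde W_i=O_{\P}(1)$. With probability tending to one, the map $\beta\mapsto\beta+J_n^{-1}U_n(\beta)/n$ thus sends the ball of radius $n^{-1/4}$ about $\beta_0$ into itself with Lipschitz constant at most $1/2$. Its fixed point is within $O_{\P}(n^{-1/2})$ of $\beta_0$, and Taylor's formula gives the expansion.

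For part~(a), \eqref{eq:L4} implies
\[
n^{-2}\sum_z\E\|u_z(\beta_0)\|^4\le c\max_zm_z/n\to0.
\]
This is Lyapunov's condition. It also shows that $n^{-1}\sum_zu_z(\beta_0)u_z(\beta_0)\T-V_n\to0$ in probability, where $V_n$ is bounded by \eqref{eq:L4}. Furthermore,
\[
\frac1n\sum_z\|u_z(\hat\beta)-u_z(\beta_0)\|^2\le\frac{c\|\hat\beta-\beta_0\|^2}n\sum_z\Big(\sum_{i\in z}\tilde W_i\Big)^2=O_{\P}\Big(n^{-2}\sum_zm_z^2\Big),
\]
which tends to zero. Thus $\hat V-V_n$ and $\hat J-J_n$ tend to zero in probability, and part~(a) follows.

For part~(b), Lemma~\ref{lem:moments} gives $\E\sum_i|\tilde W_i-\hat W_i|\le cN$. The two estimating functions, and their first two derivatives, therefore differ by $o_{\P}(\sqrt n)$ uniformly near $\beta_0$. The fixed-point argument applies to both and gives the same expansion up to $o_{\P}(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
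By \eqref{eq:S}, the set $\mathcal V=\{p\in\mathcal O:S(t)=\theta_0\}$ is the graph of $\omega=\theta_0\prod_jb_j/a_j$ over an open set of $(a,b)$. It is nonempty, since all $a_j$ and $b_j$ can be taken close to one. On $\mathcal V$, each monomial in $p$ becomes a nonzero multiple of a Laurent monomial in $(a,b)$. Two distinct monomials give the same Laurent monomial only if their ratio is a nonzero power of $\omega\prod_ja_j/b_j$. In that case one of them is divisible by $\omega\prod_ja_j$. Hence the monomials that are not divisible by $\omega\prod_ja_j$ are linearly independent on $\mathcal V$.

(a) Let $v(p)$ be the vector of all monomials of degree at most $m$, including the constant. Since $m\le L$, its entries are linearly independent on $\mathcal V$, and hence on some finite subset of $\mathcal V$. This gives a rich population with finite support. The claim about densities holds because a nonzero Laurent polynomial vanishes only on a null set.

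Now let $\Pi$ be rich and supported on $\mathcal V$. Put $p_\theta=(a,b,\omega\theta/\theta_0)$, which has survival probability $\theta$, and define
\[
\Gamma(\theta)=\int v(p_\theta)v(p)\T\,\d\Pi,\qquad
\lambda_\theta(p)=v(p)\T\Gamma(\theta)^{-1}\int v\,\d\Pi.
\]
The matrix $\Gamma(\theta_0)$ is positive definite by richness. Also $\lambda_{\theta_0}=1$, because $v$ contains the constant. By compactness, for $\theta$ near $\theta_0$, the function $\lambda_\theta$ is well defined and positive on the support of $\Pi$, and $p_\theta\in\mathcal O$ there.

Let $\Pi_\theta$ be the image of $\lambda_\theta\,\d\Pi$ under $p\mapsto p_\theta$. By construction, $\int v\,\d\Pi_\theta=\int v\,\d\Pi$. In particular, $\Pi_\theta$ is a probability measure. The probability of any sequence of $m$ cells is a polynomial of degree at most $m$ in $p$, so $\Pi_\theta$ is equivalent to $\Pi$.

(b) With only $L$ other subjects, Rule~2 can be applied $L$ times precisely when, at every step $j$, all $L-j+1$ remaining subjects have $T\wedge C>s_j$. With $b_0=1$, this gives
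\[
\bar w=\prod_{j=1}^L(b_j/b_{j-1})^{L-j+1}=\prod_{j=1}^Lb_j.
\]
The mean of $\sum_i\tilde W_i(Y_i-\theta_0)$ is therefore $m(\omega\prod_ja_j-\theta_0\prod_jb_j)$.

The mean of the given symmetric function is a polynomial of degree at most $L+1$ that vanishes on $\mathcal V$. Subtract the multiple of $\omega\prod_ja_j-\theta_0\prod_jb_j$ that removes the monomial $\omega\prod_ja_j$. The remainder is zero by the linear independence above. A symmetric function of the labels is determined by its mean on an open set of cell probabilities, so the claim follows.

(c) The mean of an integrable statistic is a polynomial in $p$, whereas \eqref{eq:S} is not.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) Since $(1+r)/(1-r)=(\rho+\rho^{-1})/2$, the value of $\mathcal T_{m+1}$ at this point is $1/\epsilon$. Hence $\ell(0)=0$, and \eqref{eq:ell} gives $\sum_kc_k=\ell(r)$. On $[r,1]$ the Chebyshev factor is bounded by one, so $\kappa^{-1}\le\ell\le\kappa$ there. By Lemma~\ref{lem:mixture},
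\[
\E\hat\theta=\int\frac\omega u\big[\{1-\zeta(u)\}\ell(r)+\zeta(u)\ell(u)\big]\nu(\d u),\qquad
\zeta(u)=\frac{r(u-\omega)}{\omega(u-r)},
\]
with $\zeta(r)=0$. Since $r\le\omega\le u$, the number $\zeta(u)$ lies in $[0,1]$. The bracket therefore lies in $[\kappa^{-1},\kappa]$, and the claim follows from $S(t)=\int(\omega/u)\,\nu(\d u)$.

(b) The populations of Lemma~\ref{lem:separation} are only nearly homogeneous. An initial period is added to make them exactly so.

Choose $r'\in(r,1)$ and $\theta_0\in(r/r',1)$. Apply Theorem~\ref{thm:threshold}(a) with $L=m$ and with $r/r'$ in place of $r$. This gives a $\xi\in(0,1)$ and finitely supported homogeneous populations $\Pi_\theta$, for $|\log(\theta/\theta_0)|\le\xi$, which all have the same distribution of the $m$ cell labels. Let $Q_\pm$ be given by Lemma~\ref{lem:separation} with this $\xi$ and with $r'$ in place of $r$.

For each sign, generate a stratum as follows. Draw $q$ from $Q_\pm$, and then draw $p$ from $\Pi_\theta$ with
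\[
\theta=\theta_0\,\theta_\pm(r')/\vartheta(q).
\]
Each subject first meets the cells described by $p$. A subject who passes all of these goes on to the cells described by $q$. The probability of passing both periods is at least $(r/r')r'=r$. The survival probabilities of the two periods multiply, so every stratum has $S(t)=\theta_0\theta_\pm(r')$. Both populations are thus homogeneous and finitely supported.

To prove equivalence, draw labels for both periods for all $m$ subjects, whether or not the second label is used. Given $q$, the two vectors of labels are independent. The distribution of the first vector depends neither on $q$ nor on the sign. The unconditional distribution of the second vector does not depend on the sign, by Lemma~\ref{lem:separation}. The joint distribution is therefore the same for both signs.

Finally, represent the cells by consecutive intervals of $(0,t)$, and let exit times be uniform within each interval. On a failure interval, give $T$ the hazard equal to the exit density divided by the probability of being at risk, and give $C$ hazard zero. Reverse the roles on a censoring interval, and use fixed distributions after $t$. These hazards are bounded, and independent $T$ and $C$ with these hazards produce the required data. As $r'\downarrow r$, necessarily $\theta_0\to1$, and the two parameters tend to $r^\gamma\kappa^{\pm2\eta}$.
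\end{proof}

\end{document}
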